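# DGBO: Design-Gated Bayesian Optimization with Optimal Regret below $\sqrt T$

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions from a large language model (LLM) can be combined with real experiments through the Kennedy–O'Hagan model. The guarantee for this combination, due to Chen et al. (2026), grows at least as fast as $\sqrt T$, so it leaves open whether the predictions improve the rate of regret. We answer this question for Matérn priors in every dimension. Let $a$ and $b$ be the smoothness of the LLM signal and of the discrepancy, and let $\sigma_L$ be the noise level of the LLM. Up to logarithms, the optimal high-probability regret is $T^{\theta}+\min\{\sigma_L,1\}\sqrt T$, with an explicit exponent $\theta$ that is below $1/2$ exactly when $a<\min\{b,2\}$. If $\sigma_L=0$ and $a<\min\{b,1\}$, both the regret and the number of real experiments stay bounded, although the domain is continuous and the experiments are noisy. One algorithm attains all these rates. It also has a guarantee for arbitrary kernels that needs no assumption on the convergence of its gate.

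## 1. Introduction

Bayesian optimization (BO) is used when experiments are expensive, and an LLM can predict the outcome of an experiment at little cost. LABO (Chen et al., 2026) models the objective as a scaled LLM signal plus a discrepancy. It selects points by upper confidence bounds (UCB) and uses a variance-ratio gate to decide when to experiment. Its main theorem states that, with high probability,

$$
R_T\le C_1\sqrt{T_R^*\beta_T\Psi_T(\mathcal X_R^*)}+C_2\sqrt{T^{\alpha_0}\beta_T\Psi_T(\mathcal X)}+C_3\sqrt{T_L\beta_T\Psi_T(\mathcal X)}. \tag{1}
$$

Here $\Psi_T$ is the information gain of the objective, $\beta_T$ is a confidence parameter, and $\alpha_0<1$. The counts $T_R^*$ and $T_L$ refer to real queries in a limiting region $\mathcal X_R^*$ and to LLM queries. The proof is given for finite domains and assumes that the gate ratio has a limit different from its thresholds.

The right side of (1) is at least of order $\sqrt T$, however small $\mathcal X_R^*$ is. For smooth priors, that rate is already attainable up to logarithms without an LLM (Iwazaki, 2025). This raises a question:

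> *For which priors do LLM predictions lower the regret exponent, and by how much?*

The answer depends on which component shapes the peak of the objective. When the LLM signal is rougher than the discrepancy, predictions reveal the fine structure of the peak, and experiments need to measure at most the slope of the discrepancy. That slope is cheapest to measure at points already known to be suboptimal. We use this observation in Design-Gated Bayesian Optimization (DGBO).

We make three contributions:

1. We prove a regret bound for arbitrary kernels, valid at all horizons, with no limiting region or stabilization assumption.
2. For Matérn kernels with $a<\min\{b,2\}$ and exact predictions, we obtain regret polynomially below $\sqrt T$, and bounded regret when also $a<1$. As in (1), rounds of both fidelities are charged.
3. We prove lower bounds for all policies that match up to logarithms, for every $a$, $b$ and dimension.

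## 2. Related Work

**BO with an auxiliary signal.** Kandasamy et al. (2019) use a uniformly accurate approximation to confine expensive queries to a subregion. Lin et al. (2026) study an additive model with offline source data. Given enough such data, their regret is $\tilde O(\sqrt{T\Psi^\delta})$, where $\Psi^\delta$ is the information gain of the discrepancy. Lu et al. (2026) bound simple regret through a residual information gain. Chen and Tong (2026) and Huang et al. (2026) use auxiliary outputs to reduce variance.

**Rates for Gaussian sample paths.** In one dimension, $\sqrt T$ is optimal up to logarithms for smooth priors (Scarlett, 2018) and for Brownian motion (Wang et al., 2022). Iwazaki (2025) proves $\tilde O(\sqrt T)$ for GP-UCB with sufficiently smooth kernels in any dimension. We follow these papers in localizing around the maximizer. Much faster convergence is known when the objective itself is observed exactly (de Freitas et al., 2012; Grill et al., 2018).

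**Borrowed techniques.** Phased designs weighted by estimated gaps come from linear bandits (Wagenmaker et al., 2021), where optimism can be suboptimal (Lattimore and Szepesvári, 2017). High-order gradient estimates go back to Fabian (1967) and Polyak and Tsybakov (1990). Our growth lemma adapts the isolation argument of Mulmuley et al. (1987) and a known use of Alexandrov's theorem (Drusvyatskiy and Lewis, 2011). The use of hypercontractivity to show that Gaussian maximizers are unstable is in the spirit of Chatterjee (2014).

None of the cumulative bounds above for noisy BO is $o(\sqrt T)$. To our knowledge, the exponents below $1/2$ and their optimality are new. Our upper bound in the remaining regime is of the known $\sqrt T$ type and completes the classification.

## 3. Preliminary

**The Kennedy–O'Hagan model** (Kennedy and O'Hagan, 2000). Let $\mathcal X\subset\mathbb R^d$ be compact. Let $f_L\sim\mathcal{GP}(0,k_L)$ and $\delta\sim\mathcal{GP}(0,k_\delta)$ be independent, with continuous paths. The kernels and $\rho\neq0$ are known. Write

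$$g=\rho f_L,\qquad f=f_R=g+\delta .$$

A real query at $x$ returns $f(x)+N(0,\sigma^2)$, with $\sigma>0$. An LLM query, after multiplication by $\rho$, returns $g(x)+N(0,\sigma_L^2)$, with $\sigma_L\ge0$. The noises are independent and their variances are known. Chen et al. (2026) specify noise only for real queries. Observing the prediction $f_L(x)$ itself is the case $\sigma_L=0$.

**Regret.** Each round makes one query, at a point $x_t$. Define

$$\Delta(x)=\max f-f(x),\qquad R_T=\sum_{t\le T}\Delta(x_t),\qquad \mathcal X(\varepsilon)=\{x:\Delta(x)\le\varepsilon\}.$$

Let $x^*$ be the lexicographically first maximizer, and let $\operatorname{osc}_A u=\sup_Au-\inf_Au$. The information gain $\Psi_T(k,s^2)$ is the maximum of $\frac12\log\det(I+s^{-2}K)$ over Gram matrices $K$ of $T$ points.

## 4. Method

DGBO halves a bound on the gaps of its candidates in each phase. Fix $\eta\in(0,1/2)$ and $B>0$ with $\mathbb P(\operatorname{osc}_{\mathcal X}f>B)\le\eta/2$. For $j\ge0$, set

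$$\varepsilon_j=B2^{-j},\qquad \eta_j=\frac{\eta}{2(j+1)(j+2)}.$$

### 4.1 Modeling Differences

A *design* $D$ is a finite, possibly empty, list of point–fidelity pairs. For a fixed design with responses $y_D$, let $e_D=f-\mathbb E[f\mid y_D]$. This is a centered Gaussian process whose law is known before any response is seen.

In phase $j$, let $A_j$ be the candidate set and $D_{<j}$ the concatenation of the earlier designs. We call $D$ *certified* if, with these sets and designs held fixed,

$$\mathbb P\big(\operatorname{osc}_{A_j}e_{D_{<j}\cup D}>\varepsilon_j/8\big)\le\eta_j .$$

Only differences between candidates enter this condition. Uncertainty about a common offset never triggers an experiment.

### 4.2 Core Tool: The Design Gate

Give each point the price $p_j(x)=\min\{\varepsilon_i:i\le j,\ x\in A_i\}$. The price of a design is the sum over its queries, and designs may use eliminated points. Among certified designs whose price is within $B/(j+1)^2$ of the infimum, the gate selects one with the fewest real queries. All selections are taken to be measurable.

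### 4.3 Optimization Workflow

**Algorithm 1 (DGBO).** Start with $A_0=\mathcal X$. For $j=0,1,\dots$:

1. Select $D_j$ by the gate, and let $P_j$ be its price.
2. Spend $\lfloor P_j/\varepsilon_j\rfloor+1$ LLM rounds at any point of $A_j$, discarding the responses.
3. Run $D_j$. Let $\mu_j$ be the posterior mean of $f$ given the responses to $D_0,\dots,D_j$.
4. Set $A_{j+1}=\{x\in A_j:\mu_j(x)\ge\sup_{A_j}\mu_j-3\varepsilon_j/8\}$.

Step 2 postpones a design until the elapsed time justifies its price, so the horizon need not be known. Making these rounds real would leave the regret unchanged.

## 5. Theoretical Guarantee

We first compare DGBO with the cheapest designs available to someone who knows the true gaps. We then construct such designs for Matérn kernels and show that no policy does substantially better. The proofs are in Appendix A.

A fixed design *resolves* a fixed set $A$ at level $j$ if some estimator $\hat f=\sum_i y_iw_i$, with bounded deterministic functions $w_i$, satisfies $\mathbb P(\operatorname{osc}_A(f-\hat f)>\varepsilon_j/8)\le\eta_j/2$. This is a deterministic property of the set and the design: the probability refers to a fresh draw of the model. Define

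$$\mathcal C_j=\inf\Big\{\sum_{x\in D}\max\{\Delta(x),\varepsilon_j\}:\ D\text{ resolves }\mathcal X(\varepsilon_j)\text{ at level }j\Big\}.$$

We call the sum inside the braces the *cost* of $D$.

**Theorem 5.1 (Arbitrary kernels).** *With probability at least $1-\eta$, DGBO satisfies, for all $T$,*

$$R_T\le 6B+8\sum_{j\ge0}\min\{\mathcal C_j,T\varepsilon_j\}. \tag{2}$$

*If $\mathcal X$ is finite, then on the same event $\sup_TR_T<\infty$, and both of the following hold with a universal constant $C$:*

$$R_T\le C\sqrt{T\beta\sigma^2\Psi^R}+CB(1+\Psi^R), \tag{3}$$

$$R_T\le C\sqrt{T\beta\big((\sigma^2+\sigma_L^2)\Psi^\delta+\lambda^2\Psi^L\big)}+CB(1+\Psi^\delta+\Psi^L). \tag{4}$$

*Here $\beta=2\log\big(8|\mathcal X|(2+\log_2T)^2/\eta\big)$, $\lambda\ge\sigma_L$ is any positive number, and*

$$\Psi^R=\Psi_T(\rho^2k_L+k_\delta,\sigma^2),\quad \Psi^\delta=\Psi_T(k_\delta,\sigma^2+\sigma_L^2),\quad \Psi^L=\Psi_T(\rho^2k_L,\lambda^2).$$

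Bound (3) recovers the GP-UCB rate, and (4) is an online counterpart of the bound of Lin et al. (2026). Our main result shows that (2) can be polynomially smaller than both rates. Put $\bar\sigma=\min\{\sigma_L,1\}$ and

$$
\theta=\begin{cases}
0, & a\le1\text{ and }a<b,\\[4pt]
\dfrac{(a-1)(2b-a)}{(a-1)(2b-a)+a(b-1)}, & 1<a<\min\{b,2\},\\[10pt]
1/2, & a\ge\min\{b,2\}.
\end{cases}
$$

**Theorem 5.2 (Optimal regret).** *Let $\mathcal X=[0,1]^d$, and let $k_L$ and $k_\delta$ be Matérn kernels of smoothness $a>0$ and $b>0$. There exist $\kappa=\kappa(a,b,d)$ and a constant $C$, independent of $T$ and $\sigma_L$, such that the following hold.*

1. *With probability at least $1-2\eta$, DGBO satisfies*
$$R_T\le C\big(T^\theta+\bar\sigma\sqrt T\big)\log^\kappa T\qquad\text{for all }T\ge2 .$$
2. *Suppose $\sigma_L=0$ and $a<\min\{b,1\}$. With probability at least $1-2\eta$, DGBO has $\sup_TR_T\le C$ and makes at most $C$ real queries in total.*
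3. *The event $\mathcal I$ that $x^*$ is an interior point has positive probability. Moreover,*
$$\mathbb P\Big(\mathcal I\cap\Big\{R_T\le\frac{T^\theta+\bar\sigma\sqrt T}{\log^\kappa T}\Big\}\Big)\longrightarrow0\qquad(T\to\infty)$$
*uniformly over all policies. The convergence is also uniform over $\sigma_L\ge0$ if $\theta>0$, and over $\sigma_L\ge T^{-1/2}$ if $\theta=0$.*

In the one case excluded from part 3, the upper bound is already polylogarithmic. Thus part 1 is optimal up to logarithms whenever $2\eta<\mathbb P(\mathcal I)$.

**Remark 5.3.** The middle expression for $\theta$ is below $1/2$ because $(a-1)(2b-a)-a(b-1)=(b-a)(a-2)<0$. With exact predictions, the theorem gives these rates in every dimension:

| $(a,b)$ | Bound (1) | Optimal regret |
|---|---|---|
| $(1/2,\,3/2)$ | at least $\sqrt T$ | $O(1)$ |
| $(1,\,2)$ | at least $\sqrt T$ | at most polylogarithmic |
| $(3/2,\,5/2)$ | at least $\sqrt T$ | $\tilde\Theta(T^{7/16})$ |
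| $(5/2,\,7/2)$ | at least $\sqrt T$ | $\tilde\Theta(\sqrt T)$ |

A policy that ignores the LLM is also a policy for $\sigma_L=1$, so part 3 forces its regret to be $\tilde\Omega(\sqrt T)$. The improvement therefore comes from the predictions. If predictions are noisy but calls are free, averaging $\lceil T^{1-2\theta}\rceil$ calls per LLM round restores the rate $\tilde O(T^\theta)$.

## 6. Conclusion

Under Matérn priors, exact LLM predictions lower the regret exponent if and only if $a<\min\{b,2\}$, and DGBO attains the optimal exponent. The upper bounds concern a new selection rule and are not claimed for LABO's UCB loop. They hold at fixed confidence and assume a correctly specified model. We report no experiments, and we leave open the exact logarithmic factors, the expected regret, and efficient computation of the gate.

# Appendix A. Proofs

We use the maximum norm $|\cdot|$ on $\mathbb R^d$ and write $\ell(r)=\log(e/r)$. Unless stated otherwise, $c$ and $C$ may depend on the kernels, $\rho$, $\sigma$, $d$, $\eta$ and $B$, but not on $T$, $j$ or $\sigma_L$. We use the standard fact that the posterior after adaptive queries is the fixed-design posterior at the realized design.

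## A.1 Cited tools

**Lemma A.1.** *Let $F$ be a centered Gaussian process with continuous paths on $\mathcal X$.*

**(a)** (Cameron–Martin; Bogachev, 1998.) *For $v$ in the RKHS of $F$, there is a Gaussian variable $\xi_v$ in the closed linear span of $F$, with variance $\|v\|^2$ and $\operatorname{Cov}(\xi_v,F(x))=v(x)$. For Borel sets $E$,*
$$\mathbb P(F\in E+v)=\mathbb E\big[\mathbf 1_{F\in E}\,e^{-\xi_v-\|v\|^2/2}\big].$$
*If $F$ is stationary with spectral density $S>0$, then $\|v|_{\mathcal X}\|^2\le C\int|\hat v|^2/S$* (Wendland, 2005, Chapter 10).

**(b)** (Dudley, 1973.) *With covering numbers $N(t)$ in the canonical metric,*
$$\mathbb E\sup|F|\le C\sup_x\operatorname{sd}F(x)+C\int_0^\infty\sqrt{\log N(t)}\,dt.$$
*On the unit cube, if increments at distance $r$ have standard deviation $O(r^\gamma\ell(r)^{1/2})$ with $0<\gamma\le1$, then the paths almost surely have modulus of continuity $O(r^\gamma\ell(r))$.*

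**(c)** (Fernique; Bogachev, 1998.) *An almost surely finite measurable seminorm $Z$ of $F$ satisfies $\mathbb P(Z>t)\le Ce^{-ct^2}$.*

**(d)** (Nelson, 1973.) *If $F'$ is an independent copy and $0<c_0<1$, then*
$$\mathbb E\Big[\mathbb P\big(\sqrt{1-c_0}\,F+\sqrt{c_0}\,F'\in E\mid F\big)^2\Big]\le\mathbb P(F\in E)^{2/(2-c_0)}.$$

**(e)** (Srinivas et al., 2010, Lemma 5.3.) *With kernel $k$ and noise variance $s^2$, the posterior variances $v_{t-1}$ along any query sequence satisfy $\sum_{t\le n}\log(1+v_{t-1}(x_t)/s^2)\le2\Psi_n(k,s^2)$.*

## A.2 Arbitrary kernels

**Lemma A.2 (Resolving designs).** *At each level, some deterministic design of real queries resolves $\mathcal X$. Every design that resolves a superset of $A_j$ at level $j$ is certified.*

*Proof.* The paths are uniformly continuous. For the first claim, take a fine net, repeat each query often enough, and use the average at the nearest net point.

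For the second, write $f-\hat f=e+w$, where $e=e_{D_{<j}\cup D}$ and $w$ is a function of the responses. The process $e$ is symmetric and independent of $w$. Also, $\operatorname{osc}e\le\max\{\operatorname{osc}(w+e),\operatorname{osc}(w-e)\}$. Hence $\mathbb P(\operatorname{osc}_{A_j}e>\varepsilon_j/8)\le2\cdot\eta_j/2$. ∎

**Proof of Theorem 5.1.** By certification and a union bound, the event

$$\mathcal E=\{\operatorname{osc}_{\mathcal X}f\le B\}\cap\bigcap_j\{\operatorname{osc}_{A_j}(f-\mu_j)\le\varepsilon_j/8\}$$

has probability at least $1-\eta$. Work on $\mathcal E$.

*Prices.* By induction, $x^*\in A_j\subseteq\mathcal X(\varepsilon_j)$. Indeed, $\mu_j(x^*)\ge\sup_{A_j}\mu_j-\varepsilon_j/8$, and every survivor has gap at most $3\varepsilon_j/8+\varepsilon_j/8=\varepsilon_{j+1}$. A point eliminated in phase $i$ has gap greater than $\varepsilon_i/4$. Therefore

$$\Delta(x)\le p_j(x)\le4\max\{\Delta(x),\varepsilon_j\}.$$

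Lemma A.2 now gives

$$P_j\le4\mathcal C_j+B/(j+1)^2. \tag{5}$$

*Regret.* Up to time $T$, step 2 of phase $j$ contributes at most $\min\{P_j+\varepsilon_j,T\varepsilon_j\}$. Step 3 contributes at most $P_j$, and it starts only if $T>P_j/\varepsilon_j$. The phase therefore contributes at most $\varepsilon_j+2\min\{P_j,T\varepsilon_j\}$. Summing and using (5) proves (2).

*Finite domains.* Almost surely, two points tie only if their difference has variance zero. For large $j$, the set $\mathcal X(\varepsilon_j)$ contains only maximizers, so the empty design resolves it and $\mathcal C_j=0$. Thus $\sup_TR_T<\infty$.

The terms of the sum in (2) with $j>\log_2T$ total at most $2B$. For any other $j$, put $v=\varepsilon_j^2/(1024\beta)$. Consider a process with information gain $\Psi$ at horizon $T$ and noise variance $s^2$. Query it

$$n=1+\lfloor2\Psi(1+s^2/v)\rfloor$$

times, always at a point of largest posterior variance in $\mathcal X(\varepsilon_j)$.

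If $n\le T$, Lemma A.1(e), monotonicity of the variances, and $\log(1+u)\ge u/(1+u)$ show that all final variances on this set are at most $v$. The posterior mean then has uniform error at most $\varepsilon_j/32$, except with probability $|\mathcal X|e^{-\beta/2}\le\eta_j/4$. If $n>T$, then $T\varepsilon_j\le n\varepsilon_j$ directly.

Applying this to $f$ gives $\min\{\mathcal C_j,T\varepsilon_j\}\le\min\{n,T\}\varepsilon_j$. Alternatively, apply it to $\delta$, observed by subtracting an LLM response from a real one, and to $g$ with nominal noise variance $\lambda^2$. A smaller true noise variance only reduces the error variance. This gives the same bound with $n$ replaced by $2n_\delta+n_g$. Since $\sum_j\min\{T\varepsilon_j,M/\varepsilon_j\}\le C\sqrt{TM}$ for every $M\ge0$, both (3) and (4) follow. ∎

## A.3 Matérn sample paths

From now on, $\mathcal X=[0,1]^d$. A stationary centered Gaussian field has *order* $\nu$ if its spectral density is comparable to $(1+|\omega|)^{-2\nu-d}$. The fields $g$, $\delta$ and $f$ have orders $a$, $b$ and $\min\{a,b\}$.

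**Lemma A.3 (Regularity).** *Let $F$ have order $\nu$. For $\varphi\in C_c^\infty(\mathbb R^d)$ and $0<h\le1$, the RKHS norm satisfies*

$$\|\varphi((\cdot-z)/h)\|\le C_\varphi h^{-\nu}. \tag{6}$$

*There is a random variable $Z$ with $\mathbb P(Z>t)\le Ce^{-ct^2}$ such that, for $x,y\in\mathcal X$ with $|x-y|\le r\le1$,*

$$|F(x)-F(y)|\le Zr^{\min\{\nu,1\}}\ell(r), \tag{7}$$
$$|F(x)-\mathsf T_yF(x)|\le Zr^\nu\ell(r), \tag{8}$$
$$|\nabla F(x)-\nabla F(y)|\le Zr^{\min\{\nu,2\}-1}\ell(r)\quad\text{if }\nu>1. \tag{9}$$

*Here $\mathsf T_yF$ is the Taylor polynomial at $y$ of degree $m=\lceil\nu\rceil-1$.*

*Proof.* The squared norm in (6) is at most $Ch^{2d}\int|\hat\varphi(h\omega)|^2(1+|\omega|)^{2\nu+d}d\omega\le Ch^{-2\nu}$.

An increment at distance $r$ of a derivative of order $m$ has variance at most

$$C\int\min\{1,r^2|\omega|^2\}(1+|\omega|)^{2m-2\nu-d}d\omega\le Cr^{2(\nu-m)}\ell(r).$$

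By Lemma A.1(b), the paths are $C^m$ and their $m$th derivatives have modulus $O(r^{\nu-m}\ell(r))$. Let $Z$ be a large multiple of the $C^m$ norm plus the best constant in this modulus. Lemma A.1(c) gives its tail, and Taylor's theorem gives (7)–(9). ∎

Below, $Z$ denotes the largest of these variables for $g$, $\delta$ and $f$.

**Lemma A.4 (Growth at the maximum).** *Let $\nu=\min\{a,b\}$. Almost surely there is $c_f>0$ such that, for all $x\ne x^*$,*

$$\Delta(x)\ge c_f\max\Big\{\frac{|x-x^*|^\nu}{\ell(|x-x^*|)^3},\ |x-x^*|^2\Big\}. \tag{10}$$

*Moreover, $\mathbb P(\mathcal I)>0$.*

*Proof.* Suppose $p=\mathbb P(f\in E)>0$ and $\|v\|^2\log(2/p)\le1$. Then $\mathbb P(\xi_v>\sqrt2)\le p/2$, so Lemma A.1(a) gives

$$\mathbb P(f\in E+v)\ge\tfrac p2\,e^{-\sqrt2-1/(2\log2)}\ge p/20. \tag{11}$$

*First term.* For large $i$, set $h=2^{-i}$ and $u=h^\nu i^{-3}$. Partition $\mathcal X$ into $h^{-d}$ disjoint cubes $Q$ of side $h$, and let $Q^+$ be the open $h$-neighborhood of $Q$. By rescaling one fixed bump, choose $0\le\psi_Q\le1$ equal to one on $Q$ and zero outside $Q^+$. Define

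$$\Gamma_Q(F)=\sup_QF-\sup_{\mathcal X\setminus Q^+}F,\qquad E_Q=\{F:x^*(F)\in Q,\ 0\le\Gamma_Q(F)<u\}.$$

For $F\in E_Q$ and $t\ge0$, adding $t\psi_Q$ preserves $x^*(F)$ and increases $\Gamma_Q$ by exactly $t$. The sets $E_Q+ku\psi_Q$, $0\le k<i^2$, are therefore disjoint subsets of $\{x^*\in Q\}$. By (6), these shifts have norm at most $C/i$.

If $\mathbb P(f\in E_Q)\ge h^{d+1}$, then (11) applies for large $i$ and yields $\mathbb P(f\in E_Q)\le20i^{-2}\,\mathbb P(x^*\in Q)$. Summing over all cubes gives

$$\mathbb P\Big(f\in\bigcup_QE_Q\Big)\le h+20i^{-2}.$$

By Borel–Cantelli, almost surely for all large $i$, we have $\Delta(x)\ge2^{-i\nu}i^{-3}$ whenever $|x-x^*|\ge2^{1-i}$. This proves the first term.

*Second term.* The function $\Phi_f(p)=\max_x(f(x)+p\cdot x)$ is convex and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $p$. By Fubini, for some fixed $p$, the function $\Phi_{f+p\cdot x}$ almost surely has such an expansion at zero.

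Linear functions on $\mathcal X$ belong to the RKHS by (6). The laws of $f$ and $f+p\cdot x$ are therefore equivalent, and $\Phi_f$ too has an expansion at zero almost surely. Its gradient there is the subgradient $x^*$. Together with the Lipschitz property, this gives a finite $K>0$ with

$$\Phi_f(p)\le\max f+p\cdot x^*+K\|p\|_2^2\quad\text{for all }p.$$

Taking $p=(x-x^*)/(2K)$ gives $\Delta(x)\ge\|x-x^*\|_2^2/(4K)$.

*Interior maxima.* Choose $M$ with $\mathbb P(\|f\|_\infty<M)>0$, and a smooth bump $\psi$ of height one that vanishes on $\partial\mathcal X$. Every function in $\{\|F\|_\infty<M\}+3M\psi$ has an interior maximum. This set has positive probability by Lemma A.1(a). ∎

## A.4 Inexpensive designs

Write $\varepsilon=\varepsilon_j$ and $\nu=\min\{a,b\}$. In this subsection, statements hold for $j\ge j_0$, where $j_0$ is almost surely finite and does not depend on $\sigma_L$. It depends on the paths only through $Z$, $c_f$ and, when relevant, the nonzero numbers $|\partial_if(x^*)|$. The notation $u\preceq v$ means $u\le j^\kappa v$ for some $\kappa=\kappa(a,b,d)$. By (10),

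$$\mathcal X(\varepsilon)\subseteq\{x:|x-x^*|\le h\},\qquad h=(\varepsilon j^4)^{1/\nu}. \tag{12}$$

We build designs from the realized path and test them on a fresh draw $(g',\delta',f')$, as the definition of resolving requires. Call the fresh draw *good* if $Z'\le j$ and every noise average used is at most $j$ times its standard deviation in absolute value. Our designs use polynomially many averages in $j$. The draw therefore fails to be good with probability at most $Ce^{-cj^2}\le\eta_j/2$.

**Lemma A.5 (Local interpolation).** *Let $F\in\{f,g\}$ have order $\nu$ and be observed with noise variance $s^2$. There is a design of cost $\preceq\varepsilon+s^2/\varepsilon$ and a linear estimator of $F'$ whose error on $\mathcal X(\varepsilon)$ is at most $C\varepsilon/j$ for good draws.*

*Proof.* By (12), at most $Cj^{7d/\nu}$ closed cubes of side $r=(\varepsilon j^{-3})^{1/\nu}$ cover $\mathcal X(\varepsilon)$. On each, (8) approximates $F'$ by a polynomial of degree at most $\lceil\nu\rceil-1$, with error at most $jr^\nu\ell(r)\le C\varepsilon/j$.

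Restrict this polynomial space to the intersection of the cube with $\mathcal X(\varepsilon)$, and take a basis of the restricted space. Choose nodes in the intersection that maximize the absolute evaluation determinant. There are at most $C$ nodes, and Cramer's rule bounds their Lagrange functions by one on the intersection.

Query each node $\lceil1+s^2j^4/\varepsilon^2\rceil$ times. Each noise average is at most $\varepsilon/j$, so interpolation has error at most $C\varepsilon/j$. Every query lies in $\mathcal X(\varepsilon)$ and costs $\varepsilon$. ∎

**Lemma A.6 (Cost of the discrepancy).** *Suppose $a<\min\{b,2\}$ and $\sigma_L\le1$. Put $q=0$ if $a\le1$, and $q=\frac{(a-1)(2b-a)}{a(b-1)}$ otherwise. There is a design of cost $\preceq\varepsilon^{-q}$ and a linear estimator $\hat\delta$ with $\operatorname{osc}_{\mathcal X(\varepsilon)}(\delta'-\hat\delta)\le C\varepsilon/j$ for good draws. If $a<1$, the design is empty.*

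*Proof.* Here $\nu=a$. If $a<1$, then (7) and (12) bound the oscillation of $\delta'$ by $Cj^2h^{\min\{b,1\}}\le\varepsilon/j$, because $\min\{b,1\}>a$. Take $\hat\delta=0$.

Now let $a\ge1$, so that $b>1$. By (9), on $\mathcal X(\varepsilon)$ the function $\delta'$ is within $Cj^2h^{\min\{b,2\}}\le\varepsilon/j$ of its affine approximation at $x^*$. It suffices to estimate $\nabla\delta'(x^*)$.

*Required accuracy.* Call coordinate $i$ *steep* if $a>1$ and $\partial_if(x^*)\ne0$. Then $x_i^*\in\{0,1\}$, and $\partial_if$ keeps its sign and at least half its magnitude on the ball in (12). For $x\in\mathcal X(\varepsilon)$, replacing $x_i$ by $x_i^*$ increases $f$ by at least $|\partial_if(x^*)|\,|x_i-x_i^*|/2$. This increase is at most $\varepsilon$, so $|x_i-x_i^*|\le j\varepsilon$.

Set $\zeta_i=1/j$ for steep coordinates and $\zeta_i=\varepsilon/h$ for the others. It is enough to estimate each $\partial_i\delta'(x^*)$ within $C\zeta_i/j$.

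*The estimate.* Let $m=\lceil b\rceil-1$ and $H=(\zeta_ij^{-3})^{1/(b-1)}$. Fix weights $c_0,\dots,c_m$ with $\sum_kc_kP(k)=P'(0)$ for all polynomials $P$ of degree at most $m$. Use the points $x^*\pm kHe_i$, $0\le k\le m$, with one sign chosen so that they all lie in $\mathcal X$. Query each of them

$$n=\big\lceil(\sigma^2+1)j^4/(H\zeta_i)^2\big\rceil$$

times at both fidelities. Subtract the LLM averages from the real averages, and combine the differences with weights $\pm c_k/H$. By (8), the bias is at most $CjH^{b-1}\ell(H)\le C\zeta_i/j$. The noise contributes at most $C\zeta_i/j$ as well. Note that $n\preceq\zeta_i^{-2b/(b-1)}$.

*The cost.* If $a=1$ or the coordinate is steep, then $1/\zeta_i\le j^4$. All gaps are at most $Z\le j$, so the cost is $\preceq1$.

Otherwise, $\partial_if(x^*)=0$ and $\zeta_i=\varepsilon^{(a-1)/a}j^{-4/a}$. By (8) for $f$, each queried point has gap at most $CZH^a\ell(H)\preceq\varepsilon^{(a-1)/(b-1)}$. This power is at least $\varepsilon$, since $a<b$. The cost is therefore

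$$\preceq\varepsilon^{\frac{a-1}{b-1}-\frac{2b(a-1)}{a(b-1)}}=\varepsilon^{-q}. \qquad ∎$$

## A.5 Lower bounds

Fix any policy, and include its random seed in the transcript. Put $\alpha=\min\{a,b,2\}$ and $L=\log T$. The event $G=\{Z\le L,\ c_f\ge1/L\}$ has probability tending to one. Let $z$ minimize

$$M(z)=\sum_{t\le T}|x_t-z|^\alpha$$

over the queried points. Both $z$ and $M(z)$ are functions of the transcript. All estimates below are uniform over policies and over the stated range of $\sigma_L$.

**Lemma A.7 (Small regret locates the maximizer).** *For $R\ge1/T$, on $G\cap\{R_T\le R\}$,*

$$M(z)\le CL^4R,\qquad |z-x^*|\le h_R:=(CL^4R/T)^{1/\alpha}.$$

*Proof.* By (10), $|x-x^*|^\alpha\le CL^4\Delta(x)+T^{-2}$ for all $x$. Hence $M(x^*)\le CL^4R$. Some query $x_s$ has $|x_s-x^*|^\alpha\le M(x^*)/T$, so $M(z)\le M(x_s)\le CM(x^*)$. Finally, $T|z-x^*|^\alpha\le C(M(z)+M(x^*))$. ∎

**Lemma A.8 (Differentiable objectives).** *Suppose $\alpha>1$. For large enough $\kappa=\kappa(a,b)$, we have $\mathbb P(\mathcal I,\ R_T\le R)\to0$ in each of these cases:*

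- *(i) $R=T^\theta/L^\kappa$ and $\sigma_L\ge0$;*
- *(ii) $R=\bar\sigma\sqrt T/L^\kappa$, $a<\min\{b,2\}$ and $\sigma_L\ge T^{-1/2}$.*

*Proof.* On $\mathcal I$, the gradient of $f$ vanishes at $x^*$. On $\mathcal I\cap G\cap\{R_T\le R\}$, Lemma A.7 and (9) give

$$|\partial_1f(z)|\le CL^4(R/T)^{1-1/\alpha}. \tag{13}$$

Given the transcript, $\partial_1f(z)$ is Gaussian. We bound its variance from below, treating the design and $z$ as fixed.

Take $\varphi\in C_c^\infty$ with $\varphi(0)=0$ and $\partial_1\varphi(0)=1$. For $H\le1$, let $v(x)=H\varphi((x-z)/H)$. Then $\partial_1v(z)=1$ and

$$v(x)^2\le C\min\{H^2,\ H^{2-\alpha}|x-z|^\alpha\}.$$

Let $U$ be $\delta$ in case (i) and $g$ in case (ii), and take $\xi_v$ from Lemma A.1(a) for $U$. Write $\epsilon_t$ for the noise in round $t$ and $\sigma_t^2$ for its variance. Define

$$\xi=\xi_v-\sum_tv(x_t)\epsilon_t/\sigma_t^2,$$

where the sum runs over rounds whose response contains $U$. The variable $\xi$ is uncorrelated with every response, and $\operatorname{Cov}(\xi,\partial_1f(z))=1$. By Cauchy–Schwarz, the posterior variance of $\partial_1f(z)$ is at least $1/J$, where

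$$J=\operatorname{Var}\xi=\|v\|_U^2+\sum_tv(x_t)^2/\sigma_t^2 .$$

Consequently, $\mathbb P(|\partial_1f(z)|\le w\mid\text{transcript})\le w\sqrt J$ for all $w>0$.

*Case (i).* Take $H=R^{-1/(2b-\alpha)}$. On the transcript event $\{M(z)\le CL^4R\}$, (6) gives

$$J\le CH^{2-2b}+CH^{2-\alpha}L^4R\le CL^4R^{2(b-1)/(2b-\alpha)}.$$

Put $p=1-\frac1\alpha+\frac{b-1}{2b-\alpha}$. Substitution shows that $p\theta=1-1/\alpha$, including when $\alpha=b$ or $\alpha=2$. By (13),

$$\mathbb P(\mathcal I,\ R_T\le R)\le\mathbb P(G^c)+CL^6(R/T^\theta)^p.$$

*Case (ii).* Here $\alpha=a$. Take $H^a=\bar\sigma/\sqrt T$. Then $J\le CH^{2-2a}+CTH^2/\bar\sigma^2\le CH^{2-2a}$, so

$$\mathbb P(\mathcal I,\ R_T\le R)\le\mathbb P(G^c)+CL^4\big(R/(\bar\sigma\sqrt T)\big)^{1-1/a}.$$

Both bounds tend to zero for large $\kappa$. ∎

**Lemma A.9 (Rough objectives).** *Suppose $\alpha\le1$. If $b\le a$, let $s=1$. If $a<b$, let $s=\bar\sigma$ and assume $s\ge T^{-1/2}$. Then $\mathbb P(\mathcal I,\ R_T\le R)\to0$ for $R=s\sqrt T/L^{14}$.*

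*Proof.* We split off a high-frequency component that the policy cannot detect, and show that it still moves the maximizer.

**Step 1: A hidden component.** Let $U=\delta$ if $b\le a$, and $U=g$ otherwise. Every response containing $U$ has noise variance at least $cs^2$. Since $U$ and $f$ both have order $\alpha$, their spectral densities satisfy $S_U\ge c_0S_f$ for some $c_0\in(0,1)$.

Define $\Lambda$ by $\Lambda^\alpha=L\sqrt T/s$. Split $g$ and $\delta$ into independent stationary parts with frequencies below and above $\Lambda$. From the high part of $U$, split off an independent summand $V$ with spectral density $c_0S_f\mathbf 1_{|\omega|>\Lambda}$. Then

$$f=F_0+F_1,\qquad F_1=W+V,$$

where $F_0,W,V$ are independent. The densities of $F_0$ and $W$ are $S_f\mathbf 1_{|\omega|\le\Lambda}$ and $(1-c_0)S_f\mathbf 1_{|\omega|>\Lambda}$.

Let $\mathbb P^\circ$ be the joint law of the fields and the transcript when $V$ is omitted from all responses. The objective $f$ still includes $V$. Under $\mathbb P^\circ$, the field $V$ is independent of $F_0$, $W$ and the transcript jointly. The chain rule gives

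$$\mathrm{KL}(\mathbb P^\circ\|\mathbb P)\le CT\operatorname{Var}V(0)/s^2\le CT\Lambda^{-2\alpha}/s^2=C/L^2. \tag{14}$$

Define

$$G'=\Big\{f\text{ satisfies (7) with constant }L,\ \ \operatorname{dist}(x^*,\partial\mathcal X)\ge\tfrac1L,\ \ \sup_{\mathcal X}|\partial_1^2F_0|\le L\Lambda^{2-\alpha}\Big\}.$$

The field $\partial_1^2F_0$ has standard deviation at most $C\Lambda^{2-\alpha}$ and canonical metric at most $C\Lambda^{3-\alpha}|x-y|$. By Lemma A.1(b), its expected supremum is at most $C\Lambda^{2-\alpha}\sqrt L$. Hence $\mathbb P(\mathcal I\setminus G')\to0$.

Write $h=h_R$, so that $h^\alpha=CL^{-9}\Lambda^{-\alpha}$. By Lemma A.7, (14) and Pinsker's inequality, it remains to show that

$$\mathbb P^\circ(G',\ |z-x^*|\le h)\to0. \tag{15}$$

**Step 2: Low frequencies do not locate the maximizer.** For $y\in h\mathbb Z^d\cap\mathcal X$, let $E_y=G'\cap\{|x^*-y|\le2h\}$ and $p_y=\mathbb P(E_y\mid F_0)$. We claim that $p_y\le C/L$.

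Set $n=\lceil L\rceil$, $u=\Lambda^{-1}L^{-5}$ and

$$Y_k=F_1(y+kue_1)+ku\,\partial_1F_0(y),\qquad k\in\mathbb Z.$$

For large $T$, on $E_y$ the points $y+kue_1$ with $|k|\le n$ lie in $\mathcal X$. Also $\Delta(y)\le CL^2h^\alpha$ on $E_y$, by (7). A Taylor expansion of $F_0$ then gives

$$Y_k-Y_0\le r:=CL^2h^\alpha+(nu)^2L\Lambda^{2-\alpha}\qquad(|k|\le n).$$

Because $\alpha\le1$, our choices imply $r/u^\alpha\le CL^{-2}$.

Condition on $F_0$. The sequence $(Y_k)$ has stationary increments. Thus the events

$$K_i=\{Y_k-Y_i\le r\text{ for all }|k-i|\le n\},\qquad 1\le i\le n,$$

share a probability $p'\ge p_y$. For $i\ne k$, the event $K_i\cap K_k$ implies $|Y_i-Y_k|\le r$. With $t=|i-k|u\le1/\Lambda$,

$$\operatorname{Var}(Y_i-Y_k)=2\int_{|\omega|>\Lambda}(1-\cos t\omega_1)S_f(\omega)\,d\omega\ge ct^{2\alpha}.$$

The inequality follows by restricting to $1/t<\omega_1<2/t$, with the other coordinates at most $1/t$ in absolute value. Each pairwise intersection therefore has probability at most $Cr/u^\alpha\le CL^{-2}$. Bonferroni's inequality gives $1\ge np'-Cn^2L^{-2}$, which proves the claim.

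**Step 3: Revealing $W$ does not locate it either.** Let $\pi_y=\mathbb P(E_y\mid F_0,W)$ and $\gamma=c_0/(2-c_0)$. The event $E_y$ depends only on $(F_0,F_1)$. The fields $W/\sqrt{1-c_0}$ and $V/\sqrt{c_0}$ are independent, and each has the law of $F_1$. Lemma A.1(d) therefore gives $\mathbb E[\pi_y^2\mid F_0]\le p_y^{1+\gamma}$. Also $\sum_yp_y\le5^d$, since at most $5^d$ of the events $E_y$ occur together.

Choose a grid point $y(z)$ within $h$ of $z$. The event in (15) is contained in $E_{y(z)}$. Under $\mathbb P^\circ$, the field $V$ is independent of $(z,F_0,W)$, so

$$\mathbb P^\circ(E_{y(z)})\le\mathbb E\max_y\pi_y\le\Big(\mathbb E\sum_yp_y^{1+\gamma}\Big)^{1/2}\le CL^{-\gamma/2}.$$

This proves (15). ∎

## A.6 Proof of Theorem 5.2

**Part 1.** For $j\ge j_0$, Lemma A.5 with $F=f$ gives $\mathcal C_j\preceq1/\varepsilon_j$ in all cases. If $a<\min\{b,2\}$ and $\sigma_L\le1$, combine Lemma A.5 for $F=g$ with Lemma A.6. The total error has oscillation at most $C\varepsilon_j/j\le\varepsilon_j/8$ for good draws, so

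$$\mathcal C_j\preceq\varepsilon_j^{-q}+\sigma_L^2/\varepsilon_j .$$

In this case $q/(1+q)=\theta$. For every $\varepsilon>0$ and $s\ge0$,

$$\min\{\varepsilon^{-q},T\varepsilon\}\le T^{q/(1+q)},\qquad \min\{s^2/\varepsilon,T\varepsilon\}\le s\sqrt T.$$

In every case, the terms of the sum in (2) with $j_0\le j\le\log_2T$ therefore total at most $C(T^\theta+\bar\sigma\sqrt T)\log^\kappa T$. The terms with $j>\log_2T$ total at most $2B$.

For $j<j_0$, use the real-only designs of Lemma A.2. Their total cost is an almost surely finite function of the paths and does not depend on $\sigma_L$. It is bounded by a deterministic constant with probability at least $1-\eta$. Intersecting this event with $\mathcal E$ proves part 1.

**Part 2.** Suppose $\sigma_L=0$ and $a<\min\{b,1\}$. For $j\ge j_0$, Lemmas A.5 and A.6 give a resolving design with no real queries and cost at most $j^\kappa\varepsilon_j$. Thus $\sum_j\mathcal C_j<\infty$, and (2) is bounded in $T$.

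After increasing $j_0$, this design has price at most $4j^\kappa\varepsilon_j\le B/(j+1)^2$ on $\mathcal E$. It is then eligible for the gate, so $D_j$ contains no real query. Each earlier phase contains at most $P_j/\varepsilon_j$ real queries, and (5) bounds this number through the designs of Lemma A.2. Taking a quantile as in part 1 gives a deterministic constant.

**Part 3.** Lemma A.4 gives $\mathbb P(\mathcal I)>0$. There are three cases.

- If $\theta=1/2$, the target rate is at most $2\sqrt T$. Use Lemma A.8(i) when $\alpha>1$, and Lemma A.9 with $s=1$ when $\alpha\le1$.
- If $0<\theta<1/2$, use case (i) or (ii) of Lemma A.8, according to whether $T^\theta$ or $\bar\sigma\sqrt T$ is larger.
- If $\theta=0$ and $\sigma_L\ge T^{-1/2}$, the target rate is at most $2\bar\sigma\sqrt T$. Use Lemma A.9 with $s=\bar\sigma$.

Increasing $\kappa$ absorbs the factor of two in each case. ∎
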